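# Degree-independent bounds on the cone size in conic convex polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The exact relaxations of conic minimax convex polynomial programs start from a feasible set written as $\{x: G(x)\in -K\}$, where $G$ is a $K$-convex polynomial mapping. We show that raising the degree of $G$ is no substitute for enlarging $K$. We give an explicit family of smooth, positively curved convex bodies $C_\delta\subset\mathbb R^3$, each bounded by a component of an irreducible surface of degree eight. Suppose that $C_\delta$ is written in this form, without auxiliary variables, and that $K$ is a product of any number of hyperbolicity cones, such as semidefinite or second-order cones. Then, for small $\delta$, some factor has degree at least $c(\log(1/\delta))^{1/2}$, whatever the degree of $G$. This is sharp up to the exponent, since one SOS-convex matrix inequality of size $O(\log^2(1/\delta))$ suffices. The obstruction disappears under the weaker notion of $\varrho$-$K$-convexity. Every positively curved body with a regular algebraic boundary that avoids its interior then has a $2\times2$ description whose relaxations are exact for all convex minimax polynomial objectives.

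**Keywords** Conic programming · Polynomial optimization · SOS-convexity · Hyperbolicity cones · Lower bounds

## 1 Introduction

Let $K$ be a closed convex cone, $G$ a polynomial mapping on $\mathbb R^n$, and $\mathcal U\subset\mathbb R^s$ a nonempty compact convex set. Let $f(x,u)=f_0(x)+\sum_i u_if_i(x)$ be a convex polynomial in $x$ for each $u\in\mathcal U$. We consider the problem

$$\inf_{x\in\mathbb R^n}\Big\{\max_{u\in\mathcal U}f(x,u): G(x)\in-K\Big\}\tag{P$_f$}$$

and its relaxation

$$\sup_{(u,\lambda,\mu)}\big\{\mu: f(\cdot,u)+\langle\lambda,G\rangle-\mu\ge0\text{ on }\mathbb R^n,\ u\in\mathcal U,\ \lambda\in K^\oplus\big\}.\tag{R$_f$}$$

Chuong and Vicente-Pérez [4] proved that (R$_f$) is exact when $G$ is $K$-convex and a regularity condition holds. For SOS-convex data they obtained exact semidefinite programming (SDP) relaxations over semidefinite cones, orthants and second-order cones [4, Sect. 4.2]. Related results without the maximum are due to Nie [17] and to Jeyakumar and Li [10].

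To apply these theorems to a given convex set $C$, one needs a *description* of $C$, that is, a pair $(K,G)$ with $C=G^{-1}(-K)$. Throughout, descriptions use no auxiliary variables. The degree of $G$ is unrestricted in [4], so one may hope that small cones always suffice at the price of a high degree.

Our main aim is to show that they do not, even when the dimension and the degree of the boundary are fixed. Put

$$Q(y):=\tfrac12\big(\|y\|^4+y_1^4+y_2^4+y_3^4\big),\qquad N(y):=Q(y)^{1/4},\qquad y\in\mathbb R^3,$$

and, for $0<\delta\le1/4$,

$$C_\delta:=\{x\in\mathbb R^3:\|x\|^2+N(x_1,x_2,\delta)\le1\}.\tag{1}$$

Let $p(\delta)$ be the least $p$ such that $C_\delta$ has a $K$-convex polynomial description in which $K$ is a finite product of hyperbolicity cones of degree at most $p$. We prove that, for small $\delta$,

$$c\,\big(\log(1/\delta)\big)^{1/2}\le p(\delta)\le c'\big(\log(1/\delta)\big)^2.\tag{2}$$

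The upper bound is achieved by an $S^p_+$-SOS-convex mapping, so the SDP relaxations of [4] do apply to each $C_\delta$. Every description counted by $p(\delta)$ also has degree greater than $\sqrt{2/(3\delta)}$. Some restriction on $K$ is needed, because $(\|x\|^2-1,x_1,x_2,\delta)$ describes $C_\delta$ over the epigraph of $N$.

We then turn to the $\varrho$-$K$-convex mappings introduced in [4, Definition 2.1]. With an indefinite modulus $\varrho$, the single cone $S^2_+$ gives exact relaxations for every regular body in the sense of Definition 2.1 below. No polyhedral cone can do so once the boundary hypersurface has a second real component.

For affine $G$, Helton and Vinnikov [9] found the obstruction of rigid convexity, and lower bounds on the matrix size appear in [12, 18]. Kummer and Netzer [13] proved that cones of strictly hyperbolic polynomials are spectrahedral. These results concern linear matrix inequalities and say nothing about nonlinear $G$. The block-size bounds of Fawzi [5] and Averkov [2] allow auxiliary variables. Bounds of that kind cannot apply to $C_\delta$, which has a second-order cone lift by a theorem of Scheiderer [21]. In the scalar case, Kurdyka and Spodzieja [14] made positive polynomials convex by multiplying by $(1+\|x\|^2)^k$, and showed that $k$ is not bounded in terms of the degree. We know of no earlier family of fixed dimension and boundary degree that requires unbounded cones when $\deg G$ is free.

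The lower bound in (2) comes from a second real component of the boundary surface, which almost touches $C_\delta$. Although it contains no feasible point, $G$ must be singular on it. We linearize $G$ at a point of this component chosen by a pigeonhole argument over scales. The result is a hyperbolic polynomial that nearly vanishes on a non-hyperbolic quartic cone, and this forces its degree to be large.

Section 2 collects the tools. Section 3 proves (2) and the degree bound. Section 4 treats $\varrho$-$K$-convex descriptions and the resulting relaxations, and Sect. 5 lists what remains open.

## 2 Preliminaries and polynomial conic representations

We write $S^p$ for the real symmetric $p\times p$ matrices, $S^p_+$ for the positive semidefinite cone, and $K^\oplus$ for the dual cone of $K$. Vectors carry the Euclidean norm and matrices the operator norm.

A matrix polynomial is *SOS* if it equals $RR^\top$ for some matrix polynomial $R$. We write $M\succeq_\Sigma M'$ when $M-M'$ is SOS. A polynomial is *SOS-convex* if its Hessian is SOS. A polynomial mapping $G$ is *$K$-convex* (*$K$-SOS-convex*) if $\langle\lambda,G\rangle$ is convex (SOS-convex) for every $\lambda\in K^\oplus$. It is *$\varrho$-$K$-SOS-convex* if $G-\|x\|^2\varrho$ is $K$-SOS-convex.

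Let $h$ be a hyperbolic form of degree $p$ with closed hyperbolicity cone $K$. For $e\in\operatorname{int}K$, the polynomial $t\mapsto h(te-z)$ has real roots $\sigma_1^e(z)\ge\dots\ge\sigma_p^e(z)$, called the eigenvalues of $z$. We use the following standard facts, of which the first two go back to Gårding [6, 7].

* **(H1)** Each $\sigma_j^e$ is positively homogeneous and satisfies $\sigma_j^e(z+te)=\sigma_j^e(z)+t$. It is nondecreasing in the order defined by $K$. The sign of $\sigma_j^e(z)$ does not depend on $e\in\operatorname{int}K$.
* **(H2)** $h(z+iz')\ne0$ whenever $z$ is real and $z'\in\operatorname{int}K$.
* **(H3)** Each face of $K$ is, in its linear span, the hyperbolicity cone of a form of degree at most $p$, namely the restriction of a directional derivative of $h$ of suitable order [16].

We say that a cone has *width at most $p$* if it is a finite product of hyperbolicity cones of forms of degree at most $p$. Orthants have width $1$, products of second-order cones have width at most $2$, and products of copies of $S^p_+$ have width at most $p$.

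**Definition 2.1** (Regular body) Let $n\ge2$. A set $C\subset\mathbb R^n$ is a *regular body* with *boundary polynomial* $q$ if the following hold.

(i) $C=\{g\le0\}$ for some $C^\infty$ function $g$ with $\nabla^2g\succeq2I$ and $g(0)<0$.

(ii) $q\in\mathbb R[x]$ is irreducible, its leading form is positive definite, and $\nabla q\ne0$ on $V:=\{q=0\}$.

(iii) $\partial C\subset V$ and $V\cap\operatorname{int}C=\emptyset$.

Condition (i) expresses that $C$ is smooth and positively curved, with $0$ in its interior. The set $V$ is a compact hypersurface and $\partial C$ is one of its components. Hence $W:=V\setminus\partial C$ is compact and disjoint from $C$. A polynomial that vanishes on a nonempty open subset of $V$ is divisible by $q$ (see [3, Theorem 4.5.1]).

**Lemma 2.1** (Reduction to one cone) *Let a regular body $C$ have a $K$-convex polynomial description of degree at most $d$, where $K$ has width at most $p$. Then there are a hyperbolic form $h$ of degree at most $p$, with cone $K'$, and a $K'$-convex polynomial mapping $G'$ of degree at most $d$ such that*

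$$G'(C)\subset-K',\qquad G'(0)\in-\operatorname{int}K',\qquad q\mid h\circ G'.\tag{3}$$

*Proof* Write $K=\prod K_i$ and $G=(G_i)$. Let $\Phi_i$ be the face of $K_i$ that has $-G_i(0)$ in its relative interior. Given $x\in C$, write $0=\alpha x+(1-\alpha)x'$ with $x'\in C$ and $0<\alpha<1$. By convexity, $-G_i(0)$ is the sum of $-\alpha G_i(x)$ and an element of $K_i$. So $-G_i(x)\in\Phi_i$.

Since $G_i$ is a polynomial and $C$ has interior, $G_i$ takes all its values in $\operatorname{span}\Phi_i$. It is therefore $\Phi_i$-convex. Let $h_i$ be the form given by (H3) for $\Phi_i$.

If $y\in\partial C$, then some $-G_i(y)$ lies on the relative boundary of $\Phi_i$, since otherwise $y$ would be interior to $C$. Thus $\prod_i h_i\circ G_i$ vanishes on $\partial C$, and $q$ divides one of the factors. Take $(h,K',G')=(h_i,\Phi_i,G_i)$ for that index. □

**Proposition 2.2** (Zero-free sector) *Under the assumptions of Lemma 2.1, $q(tv)\ne0$ for all $v\in\mathbb R^n$ and all complex $t$ with $0<\operatorname{Im}t\le\operatorname{Re}t/(3d^2)$.*

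*Proof* After rescaling $v$, we may take $t=1+i\eta$ with $0<\eta\le1/(3d^2)$. For $0\ne\lambda\in K'^\oplus$, the polynomial $\varphi(\tau):=\langle\lambda,G'(\tau v)\rangle$ is convex and $\varphi(0)<0$. Put

$$\psi(\tau):=\frac{\varphi(\tau)-\varphi(0)}{\tau},\qquad \kappa(\tau):=\tau^2\psi'(\tau).$$

Then $\deg\kappa\le d$, $\kappa(0)=0$ and $\kappa'=\tau\varphi''$. Hence $|\kappa-\kappa(1)/2|\le\kappa(1)/2$ on $[0,1]$. Markov's inequality gives $|\kappa^{(j)}(1)|\le(2d^2)^j\kappa(1)/2$ for $j\ge1$. So, for $0\le\theta\le\eta$,

$$|\kappa(1+i\theta)-\kappa(1)|\le(e^{2/3}-1)\,\kappa(1)/2\le\kappa(1)/2.$$

Thus $\kappa(1+i\theta)$ is zero or has argument in $[-\pi/6,\pi/6]$. The argument of $(1+i\theta)^2$ lies in $[0,\pi/3]$, and so $\operatorname{Re}\psi'(1+i\theta)\ge0$. Integration gives $\operatorname{Im}\psi(t)\ge0$. As $\operatorname{Im}(\varphi(0)/t)>0$, we get $\operatorname{Im}(\varphi(t)/t)>0$.

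This holds for every such $\lambda$, so $\operatorname{Im}(G'(tv)/t)\in\operatorname{int}K'$. Now (H2) and (3) give $q(tv)\neq0$. □

The next proposition turns a smooth matrix function into a polynomial one of the same size. Its proof uses a high-degree perturbation in the manner of [14, 15]. A polynomial approximation that preserves an annihilation identity also occurs in [13]. We use two published results.

* If a form $P$ is positive definite, then $\|x\|^{2k}P$ is SOS for all large $k$ [20].
* If a symmetric matrix polynomial is positive definite on $\{\|x\|^2\le b\}$, then it equals $S_0+(b-\|x\|^2)S_1$ with $S_0$ and $S_1$ SOS [22].

**Proposition 2.3** (Polynomial realization) *Let $C$ be a regular body, let $\varrho\in S^p$, and let $H:\mathbb R^n\to S^p$ be smooth with*

$$D^2H(x)[v,v]\succ2\|v\|^2\varrho\qquad\text{for all }x\text{ and all }v\ne0.$$

*Suppose that $Hw=0$ on $V$ for some smooth unit vector field $w:V\to\mathbb R^p$. Then, for each $\varepsilon>0$, there is a $\varrho$-$S^p_+$-SOS-convex polynomial mapping $G$ with $\det G=0$ on $V$ and $\|G-H\|\le\varepsilon$ on $C$.*

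*Proof* Write $s:=\|x\|^2$ and $\ell:=\deg q\ge2$. We need three elementary facts.

(a) If a univariate polynomial $\varphi$ is nonnegative on $[0,\infty)$, then $\varphi(s)$ is SOS in $x$.

(b) If $M$ is symmetric and $\deg M\le2j$, then $c(1+s)^jI\succeq_\Sigma\pm M$ for some $c$. Indeed, $(1+s)^j$ has a positive definite Gram matrix.

(c) If $P$ is scalar, $\deg P<2j$ and $\gamma>0$, then $P\succeq_\Sigma-\gamma s^j-c(1+s)^{j-1}$ for some $c$. To see this, complete a square for each monomial of degree $2j-1$ and apply (b).

*Step 1: a convexifying term.* Put $\psi_k:=q^2s^k$ and $z:=qx+s\nabla q/(k-1)$. Differentiation gives

$$\nabla^2\psi_k=4k(k-1)s^{k-2}zz^\top+s^{k-1}\Big[2kq^2I+s\Big(2q\nabla^2q-\big(\tfrac{4k}{k-1}-2\big)\nabla q\nabla q^\top\Big)\Big].$$

For $k\ge2$ we have $\frac{4k}{k-1}-2\le6$. By (b),

$$s\,(2q\nabla^2q-6\nabla q\nabla q^\top)\succeq_\Sigma-c_1(1+s)^\ell I.$$

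Choose $\gamma>0$ so that the leading form of $q^2-2\gamma s^\ell$ is positive definite of degree $2\ell$. By [20] and (c), for all large $k$,

$$s^{k-1}q^2\succeq_\Sigma s^{k-1}\big(\gamma s^\ell-c_2(1+s)^{\ell-1}\big).$$

Choose $s_0>0$ so that $V\subset\{s\le s_0\}$ and

$$2\gamma s^\ell-2c_2(1+s)^{\ell-1}-\gamma(1+s)^\ell\ge s-s_0\qquad\text{for all } s\ge0.$$

For all large $k$, and in particular $k\ge c_1/\gamma$, fact (a) then yields

$$\nabla^2\psi_k\succeq_\Sigma k\,s^{k-1}(s-s_0)\,I.\tag{4}$$

*Step 2: approximation on a ball.* Extend $w$ smoothly to $\mathbb R^n$ and put $P:=\|w\|^2I-ww^\top$. On $V$ we have $H=PHP$. Since $\nabla q\ne0$ there, $H=PHP+qB$ for some smooth symmetric $B$.

Approximate $w$, $H$ and $B$ by polynomials $\tilde w$, $\tilde H$ and $\tilde B$ in the $C^2$ norm on $\mathbb B:=\{s\le3s_0\}$. Put

$$\tilde P:=\|\tilde w\|^2I-\tilde w\tilde w^\top,\qquad G_1:=\tilde P\tilde H\tilde P+q\tilde B.$$

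Then $G_1\tilde w=0$ on $V$. If the approximation is close enough, then $\tilde w\ne0$ on $V$ and $\|G_1-H\|\le\varepsilon/2$ on $\mathbb B$. Moreover,

$$M_\xi:=\nabla^2\big(\xi^\top(G_1-s\varrho)\xi\big)\succ0\quad\text{on }\mathbb B\text{ for all unit vectors }\xi.$$

*Step 3: global SOS-convexity.* Let $M$ be any symmetric matrix polynomial that is positive definite on $\mathbb B$, and put $\theta:=s/(3s_0)$. By [22], $M\succeq_\Sigma\eta I+(1-\theta)S_1$ with $\eta>0$ and $S_1$ SOS. By (b), $c(1+\theta)^jI\succeq_\Sigma S_1$ for some $c$ and $j$. For $k>j$ we have $1-\theta+\theta^{k-j}\ge0$ on $[0,\infty)$. Together with (4), this gives

$$M+(2s_0)^{-k}\nabla^2\psi_k\succeq_\Sigma\Big[\eta-c\,\theta^{k-j}(1+\theta)^j+k(2s_0)^{-k}s^{k-1}(s-s_0)\Big]I.$$

For $0\le s\le2s_0$, the bracket is at least $\eta-O((2/3)^k)-k2^{-k}$. For $s\ge2s_0$, it is at least $\big(k/2-c(5/2)^j\big)\theta^k$. By (a), the left-hand side is SOS for all large $k$.

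Consider the symmetric matrix polynomials of degree at most $\deg G_1$ that are positive definite on $\mathbb B$. They form an open convex set, which contains the compact set $\{M_\xi\}$. So all the $M_\xi$ lie in the convex hull of finitely many such $M$, and every large $k$ works for all $\xi$ at once.

Each element of $S^p_+$ is a nonnegative combination of matrices $\xi\xi^\top$. Hence $G:=G_1+(2s_0)^{-k}\psi_kI$ is $\varrho$-$S^p_+$-SOS-convex. It equals $G_1$ on $V$, and $G-G_1=O(2^{-k})$ on $C\subset\{s\le s_0\}$. □

## 3 Size and degree bounds for conic convex polynomial descriptions

The form $Q$ has a positive definite Hessian away from the origin. So $N$ is a strictly convex norm, analytic on $\mathbb R^3\setminus\{0\}$, and the kernel of $\nabla^2N(y)$ is $\mathbb Ry$. Also $\|y\|/2\le N(y)\le\|y\|$. Put

$$N_\delta(x):=N(x_1,x_2,\delta),\qquad g_\pm(x):=\|x\|^2-1\pm N_\delta(x),\qquad q_\delta(x):=(\|x\|^2-1)^4-Q(x_1,x_2,\delta).$$

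**Lemma 3.1** (The bodies $C_\delta$) *For $0<\delta\le1/4$, the set $C_\delta$ is a regular body with boundary polynomial $q_\delta$, and $W=\{g_-=0\}$. It contains the ball of radius $1/2$ about the origin.*

*Proof* We have $C_\delta=\{g_+\le0\}$ and $\nabla^2g_+\succeq2I$. If $\|x\|\le1/2$, then $g_+(x)\le-\frac34+\frac{\sqrt5}4<0$.

The leading form of $q_\delta$ is $\|x\|^8$, and

$$q_\delta=g_+g_-\big((\|x\|^2-1)^2+N_\delta^2\big).$$

Since $N_\delta>0$, the set $\{g_-=0\}$ is disjoint from $C_\delta$. On this set, $\langle x,\nabla g_-\rangle\ge2\|x\|^2-N_\delta>0$. On $\partial C_\delta$, we have $\nabla g_+\ne0$ by convexity.

It remains to prove irreducibility. Let $\mathbb F:=\mathbb R(x_1,x_2)$, $B:=Q(x_1,x_2,\delta)$ and $b:=1-x_1^2-x_2^2$. The polynomial $B$ is squarefree, because it is monic in $x_1$ and $B(x_1,0)=x_1^4+\delta^2x_1^2+\delta^4$ is squarefree. By Eisenstein's criterion, a root $T$ of $T^4=B$ has degree $4$ over $\mathbb F$.

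The field norm of $b+T$ is $b^4-B$. It changes sign on $\mathbb R^2$, so $b+T$ is not a square in $\mathbb F(T)$. Hence $\sqrt{b+T}$ has degree $8$ over $\mathbb F$, and its minimal polynomial is $q_\delta=(x_3^2-b)^4-B$. As $q_\delta$ is monic in $x_3$, it is irreducible in $\mathbb R[x]$. □

We now prove the main result.

**Theorem 3.2** (Degree-independent lower bound) *There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, let $K$ have width at most $p$, and let $G$ be a $K$-convex polynomial mapping, of any degree, with $C_\delta=G^{-1}(-K)$. Then*

$$p\ge c\,\big(\log(1/\delta)\big)^{1/2}.$$

*Proof* Replace $(K,G)$ by the pair from Lemma 2.1, and let $p=\deg h$. From now on we use only $K$-convexity and (3). We write $\preceq$ for the order defined by $K$. All constants, including those in $O(\cdot)$, are absolute, and $\delta$ is small.

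*Step 1: choice of scale.* Let $\pi(x)$ be the number of nonnegative eigenvalues of $G(x)$. For $x\in W$, zero is an eigenvalue of $G(x)$ by (3). For $0<\tau<1$, convexity and $G(0)\in-\operatorname{int}K$ give $\tau G(x)-G(\tau x)\in\operatorname{int}K$. By (H1),

$$\pi(\tau x)\le\pi(x)-1\qquad(x\in W,\ 0<\tau<1).\tag{5}$$

For $\delta\le r\le\delta^{1/2}$, let $W_r$ be the set of $x\in W$ with $x_3>0$ and $|x_1|,|x_2|\le r$. On $W_r$ we have $x_3=(1+N_\delta-x_1^2-x_2^2)^{1/2}$, so $W_r$ lies within $O(r)$ of $(0,0,1)$.

The function $r\mapsto\max_{W_r}\pi$ is nondecreasing, with values in $\{1,\dots,p\}$. It therefore takes the same value $k$ at two consecutive radii $r<R$ among the $p+1$ numbers $\delta^{1-j/(2p)}$, $j=0,\dots,p$. With $\eta:=\delta^{1/(2p)}$, we have

$$\delta\le r=R\eta,\qquad R\le\delta^{1/2}\le\eta.\tag{6}$$

Fix $a\in W_r$ with $\pi(a)=k$.

*Step 2: linearization.* Let $L(x):=G(a)+DG(a)(x-a)$. Then $L(x)\preceq G(x)$ for all $x$. In particular, $e:=-L(0)\in\operatorname{int}K$. Write $L(x)=A(x)-e$ with $A$ linear.

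We have $A(y)\preceq e$ for $y\in C_\delta$. As $C_\delta$ contains the ball of radius $1/2$,

$$-2\|x\|e\preceq A(x)\preceq2\|x\|e\qquad(x\in\mathbb R^3).\tag{7}$$

Put $\Lambda(x):=\sigma_k^e(A(x))$. By (H1) and (7), $\Lambda$ is positively homogeneous and $2$-Lipschitz. We claim that

$$\Lambda\le1\ \text{ on }W_R,\qquad\Lambda\ge1\ \text{ on }2a-C_\delta.\tag{8}$$

Let $x\in W_R$ and $0<\tau<1$. By (5), $G(\tau x)$ has at most $k-1$ nonnegative eigenvalues, and hence so has $L(\tau x)$. Thus $\tau\Lambda(x)<1$, which gives the first inequality.

Next, $L(a)=G(a)$ has $k$ nonnegative eigenvalues, so $\Lambda(a)\ge1$. For $y\in C_\delta$ we have $A(2a-y)\succeq2A(a)-e$. Hence $\Lambda(2a-y)\ge2\Lambda(a)-1\ge1$, which gives the second.

*Step 3: approximate zeros along a quartic curve.* Let

$$\Gamma:=\{(u,v)\in\mathbb C^2:v^4=1+u^2+u^4\}.$$

The right-hand side has simple roots, so $\Gamma$ is a smooth irreducible curve and thus a connected Riemann surface. It contains the point $(0,i)$ and the real arc $E$ given by $0\le u\le1$, $v>0$. Put

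$$z(u,v):=(R,\ Ru,\ 1+Rv/2).$$

Let $(u,v)\in E$ and $z=z(u,v)$. Then $\nu:=N(R,Ru,\delta)=Rv+O(\delta)$. Consider the points

$$x:=\Big(R,\ Ru,\ \sqrt{1+\nu-R^2(1+u^2)}\Big)\in W_R,$$

$$y:=\Big(-R,\ -Ru,\ \sqrt{1-\nu-R^2(1+u^2)}\Big)\in C_\delta.$$

Both $x$ and $2a-y$ equal $z+O(r+R^2)$. By (6) and (8), $\Lambda(z)=1+O(R\eta)$.

Let $\Psi:=h\circ L$. This is a polynomial of degree at most $p$, and it vanishes at $z/\Lambda(z)$. Therefore

$$\Psi\text{ has a zero within }O(R\eta)\text{ of }z(u,v),\text{ for every }(u,v)\in E.\tag{9}$$

*Step 4: a zero-free ball.* Let $z^*:=z(0,i)=(R,0,1+iR/2)$, and let $z\in\mathbb C^3$ satisfy $\|z-z^*\|\le R/20$. We have

$$\operatorname{Im}\big(L(z)/z_3\big)=A(\xi)+\beta e,\qquad\text{where}\quad \xi:=\operatorname{Im}(z_1/z_3,\ z_2/z_3,\ 0),\quad \beta:=\operatorname{Im}z_3/|z_3|^2.$$

Here $\|\xi\|\le R/20+O(R^2)$ and $\beta\ge9R/20-O(R^2)$. So $\beta>2\|\xi\|$, and (7) shows that $A(\xi)+\beta e\in\operatorname{int}K$. By (H2), $\Psi(z)\ne0$.

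Factoring $\Psi$ on each complex line through $z^*$, we obtain

$$|\Psi(z)|\le\big(1+20\|z-z^*\|/R\big)^p\,|\Psi(z^*)|\qquad(z\in\mathbb C^3).\tag{10}$$

*Step 5: conclusion.* Fix, once and for all, a relatively compact, smoothly bounded, connected domain $\mathcal D\subset\Gamma$ that contains $E$ and $(0,i)$. The function

$$\Theta(u,v):=\Psi(z(u,v))/\Psi(z^*)$$

is holomorphic on $\Gamma$, and $\Theta(0,i)=1$.

On $\overline{\mathcal D}$ we have $\|z(u,v)-z^*\|=O(R)$. By (10) and Cauchy's estimate, on any ball of radius $O(R)$ about $z^*$ the quantities $|\Psi|$ and $R\|\nabla\Psi\|$ are at most $O(1)^p|\Psi(z^*)|$. With (9), this gives an absolute constant $c_0>1$ such that

$$|\Theta|\le c_0^p\ \text{ on }\overline{\mathcal D},\qquad|\Theta|\le c_0^p\,\eta\ \text{ on }E.$$

Let $\omega>0$ be the harmonic measure of $E$ at $(0,i)$ in the connected domain $\mathcal D\setminus E$. Apply the maximum principle to the subharmonic function $\log|\Theta|$, as in the two-constants theorem [19]. It gives $1\le c_0^p\eta^\omega$, that is,

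$$p^2\ge\frac{\omega}{2\log c_0}\,\log(1/\delta).\qquad\square$$

A large cone does not allow a small degree either.

**Corollary 3.3** (Size-independent degree bound) *Let $0<\delta\le1/4$, and let $K$ be a finite product of hyperbolicity cones. Every $K$-convex polynomial description of $C_\delta$ has degree $d>\sqrt{2/(3\delta)}$.*

*Proof* The polynomial $q_\delta(0,0,t)=(t^2-1)^4-\delta^4$ has the root $t=\sqrt{1+i\delta}$, and $0<\operatorname{Im}t/\operatorname{Re}t\le\delta/2$. Proposition 2.2 gives $\delta/2>1/(3d^2)$. □

For the upper bound we approximate $N$ exponentially well by eigenvalues of linear pencils. We combine the remainder formula for Kergin interpolation [11] with Agler's hereditary substitution of matrices into power series [1].

**Lemma 3.4** (Local pencils) *Each unit vector $y_0\in\mathbb R^3$ lies in an open cone $\Omega\subset\mathbb R^3\setminus\{0\}$ with the following property. For every $m\ge1$, put $p_m:=\binom{m+2}2$. There are a linear map $A:\mathbb R^3\to S^{p_m}$ and a smooth map $w:\Omega\to\mathbb R^{p_m}$, homogeneous of degree zero with $\|w\|\ge1$, such that:*

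*(i) $A(y)\prec N(y)I$ for all $y\ne0$, and $A(y)\succeq0$ on $\Omega$;*

*(ii) with $\rho:=(NI-A)w$, the maps $w$ and $2^m\rho$ and their first two derivatives are bounded at the unit vectors of $\Omega$, uniformly in $m$.*

*Proof* Identify $y_0^\perp$ with $\mathbb R^2$ and put $\nu(t):=N(y_0+t)$. This function is analytic and has a positive definite Hessian. Two applications of the fundamental theorem of calculus give

$$\nu(t)=\ell(\xi,\zeta;t)+\sum_{i,j}(t_i-\xi_i)\,B_{ij}(\xi,\zeta;t)\,(t_j-\zeta_j),\tag{11}$$

where

$$\ell:=\nu(\xi)+\int_0^1\big\langle\nabla\nu(\xi+\alpha(\zeta-\xi)),\,t-\xi\big\rangle\,d\alpha,$$

$$B:=\int_0^1\!\!\int_0^\alpha\nabla^2\nu\big((1-\alpha)\xi+(\alpha-\beta)\zeta+\beta t\big)\,d\beta\,d\alpha.$$

The function $\ell$ is affine in $t$. The matrix $B$ is symmetric and is unchanged when $\xi$ and $\zeta$ are interchanged. By (11), $\ell$ is unchanged as well. For $\|t\|\le1$, the functions $\ell$ and $B$ and their first two $t$-derivatives extend holomorphically in $(\xi,\zeta)$ to a fixed polydisc about the origin, with uniform bounds.

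Index the coordinates of $\mathbb R^{p_m}$ by the multi-indices $\gamma\in\mathbb Z_+^2$ with $|\gamma|\le m$. For small $r>0$, define matrices $T_1,T_2$ by

$$(T_iv)_\gamma:=r\,v_{\gamma+e_i}\ \text{ if }|\gamma|<m,\qquad (T_iv)_\gamma:=0\ \text{ if }|\gamma|=m.$$

They commute and have norm at most $r$. For a power series $F=\sum F_{\gamma\gamma'}\xi^\gamma\zeta^{\gamma'}$, put

$$F[T]:=\sum F_{\gamma\gamma'}(T^\top)^\gamma T^{\gamma'}.$$

For the functions above, Cauchy's estimates give $F[T]=F(0,0)I+O(r)$, uniformly in $m$ and in $\|t\|\le1$.

The matrix $M(t):=\ell(\cdot,\cdot;t)[T]$ is symmetric and affine in $t$. By (11),

$$\nu(t)I-M(t)=\sum_{i,j}(t_iI-T_i)^\top B_{ij}[T]\,(t_jI-T_j)\qquad(\|t\|\le1).\tag{12}$$

The block matrix $(B_{ij}[T])$ is within $O(r)$ of $B(0,0;t)\otimes I$, which is uniformly positive definite. So $M(t)\preceq\nu(t)I$ for $\|t\|\le1$ when $r$ is small.

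Let $A_0$ be the linear map with $A_0(y_0+t)=M(t)$. Then

$$A_0(y)=\langle\nabla N(y_0),y\rangle I+O(r\|y\|).$$

Outside the cone generated by $\{y_0+t:\|t\|\le1\}$, strict convexity gives $N(y)-\langle\nabla N(y_0),y\rangle\ge c\|y\|$ with $c>0$. So we can fix $r$, independently of $m$, such that $A_0\preceq NI$ everywhere and $A_0\succeq0$ on

$$\Omega:=\{\tau(y_0+t):\tau>0,\ \|t\|<r/4\}.$$

Put $A:=(1-2^{-m})A_0$. Then (i) holds.

Define $w(\tau(y_0+t)):=\big((t/r)^\gamma\big)_{|\gamma|\le m}$. Its first coordinate is $1$, and it has the bounds required in (ii). The only nonzero entries of $(t_jI-T_j)w$ are the numbers $t_j(t/r)^\gamma$ with $|\gamma|=m$. For $\|t\|<r/4$, this vector and its first two derivatives are $O(m^34^{-m})=O(2^{-m})$. By (12), the same holds for $(NI-A_0)w$. Since $\rho=(NI-A_0)w+2^{-m}A_0w$, property (ii) follows. □

**Theorem 3.5** (Polylogarithmic upper bound) *There is an absolute constant $c'$ such that, for $0<\delta\le1/4$,*

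$$C_\delta=\{x:G(x)\preceq0\}$$

*for some $S^p_+$-SOS-convex polynomial mapping $G$ with $G(0)\prec0$ and $p\le c'(\log(1/\delta))^2$.*

*Proof* Cover the unit sphere by finitely many cones $\Omega_1,\dots,\Omega_J$ from Lemma 3.4, with data $A_j,w_j,\rho_j$. Choose smooth functions $\chi_j$ on $\mathbb R^3\setminus\{0\}$, homogeneous of degree zero and supported in $\Omega_j$. We may arrange that the interiors $\Omega_j'$ of the sets $\{\chi_j=1\}$ cover $\mathbb R^3\setminus\{0\}$. The cones and the functions $\chi_j$ do not depend on $m$ or $\delta$.

Put

$$E_j:=\chi_j\left(\frac{\rho_jw_j^\top+w_j\rho_j^\top}{\|w_j\|^2}-\frac{\langle w_j,\rho_j\rangle\,w_jw_j^\top}{\|w_j\|^4}\right).$$

Then $E_jw_j=\rho_j$ on $\Omega_j'$. The map $E_j$ is homogeneous of degree one, so

$$\|E_j(y)\|=O(2^{-m}\|y\|),\qquad\|D^2E_j(y)\|=O(2^{-m}/\|y\|).$$

With $y=(x_1,x_2,\delta)$, define

$$H_j(x):=(\|x\|^2-1)I-A_j(y)-E_j(y).$$

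Take $m=\lceil\log_2(1/\delta)\rceil+m_0$, where $m_0$ is a large absolute constant. Then $H_j$ has three properties.

* Since $\|y\|\ge\delta$, we have $D^2H_j(x)[v,v]\succeq\|v\|^2I$.
* On $C_\delta$ we have $H_j\preceq-N(y)I-A_j(y)-E_j(y)\prec0$. For $y\notin\Omega_j$, this follows from $E_j(y)=0$ and $-A_j(y)=A_j(-y)\prec N(y)I$. For $y\in\Omega_j$, it follows from $A_j(y)\succeq0$ and $\|E_j(y)\|<N(y)$.
* If $x\in W$ and $y\in\Omega_j'$, then $H_j(x)w_j(y)=\rho_j(y)-E_j(y)w_j(y)=0$.

Let $H:=\operatorname{diag}(g_+,H_1,\dots,H_J)$. Its size is $p=1+Jp_m=O(\log^2(1/\delta))$. We define a smooth unit kernel field for $H$ on $V$. On $\partial C_\delta$, take the first basis vector. On $W$, normalize $(0,\phi_1w_1,\dots,\phi_Jw_J)$, where $(\phi_j)$ is a partition of unity on $W$ subordinate to the sets $\{y\in\Omega_j'\}$.

Apply Proposition 2.3 with $\varrho=0$ and small $\varepsilon$. The resulting $G$ satisfies $G(0)\prec0$. On $\partial C_\delta$ it is singular and has $p-1$ negative eigenvalues, so $G\preceq0$ there. By convexity, $G\preceq0$ on $C_\delta$.

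Finally, let $x\in\partial C_\delta$ and let $v$ span $\ker G(x)$. The convex function $\tau\mapsto v^\top G(\tau x)v$ is negative at $0$ and zero at $1$. It is therefore positive for $\tau>1$, and so $G\preceq0$ fails outside $C_\delta$. □

Theorems 3.2 and 3.5 together prove (2).

## 4 Extensions and applications to exact conic relaxations

### 4.1 Exact conic relaxations for $\varrho$-convex descriptions

Theorem 4.1(i) of [4] requires convexity of the Lagrangian only at the optimal multiplier. An indefinite modulus lets us impose convexity near the kernel directions on $\partial C$ and drop it on $W$.

**Theorem 4.1** (Exact relaxation with a $2\times2$ multiplier) *Let $C\subset\mathbb R^n$ be a regular body. There are $\varrho\in S^2$ and a $\varrho$-$S^2_+$-SOS-convex polynomial mapping $G$ with $C=\{G\preceq0\}$ such that, for all $\mathcal U$ and $f$ as in Sect. 1,*

$$\min(\mathrm P_f)=\max(\mathrm R_f).$$

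*The maximum is attained at some $\lambda$ with $\operatorname{Tr}(\lambda\varrho)\ge0$. If every $f(\cdot,u)$ is SOS-convex, then nonnegativity in $(\mathrm R_f)$ may be replaced by the SOS property.*

*Proof* Choose a smooth, compactly supported function $\chi$ with $\chi=-1$ on $C$ and $\chi=0$ on $W$. Choose $b>0$ with $\nabla^2\chi+2bI\succ0$. Put

$$H:=\operatorname{diag}(g,\chi),\qquad\varrho:=\operatorname{diag}(1/2,-b).$$

Take $w=(1,0)$ on $\partial C$ and $w=(0,1)$ on $W$. Let $G$ be given by Proposition 2.3, with $\varepsilon<1/(1+2b)$.

Suppose that $x\in C$, $\|v\|=1$ and $v^\top G(x)v\ge0$. Then $v_1^2g(x)-v_2^2\ge-\varepsilon$, so $v_2^2\le\varepsilon$ and hence $v^\top\varrho v>0$. It follows that

$$v^\top G(\cdot)v\ \text{ is SOS-convex and strictly convex.}\tag{13}$$

On $\partial C$, the matrix $G$ is singular and $G_{22}<0$, so $G\preceq0$ there. A strictly convex function that is nonpositive on $\partial C$ is negative on $\operatorname{int}C$. Thus (13) shows that $G\prec0$ on $\operatorname{int}C$.

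For $y\in\partial C$, let $v_y$ be a unit kernel vector of $G(y)$ and put $\varphi_y:=v_y^\top Gv_y$. By (13), $\varphi_y$ is convex. It is negative at $0$ and zero at $y$, so $\varphi_y(\tau y)>0$ for $\tau>1$. Hence $C=\{G\preceq0\}$. Moreover, $\nabla\varphi_y(y)$ is a nonzero outer normal to $C$ at $y$.

Let $\bar x$ solve (P$_f$), with value $\bar\mu$. By the minimax theorem [23], there is $\bar u\in\mathcal U$ such that $\bar x$ minimizes $f(\cdot,\bar u)$ over $C$ and $f(\bar x,\bar u)=\bar\mu$. If $\bar x$ is an interior point, put $\lambda:=0$. Otherwise,

$$\nabla_xf(\bar x,\bar u)+\theta\nabla\varphi_{\bar x}(\bar x)=0$$

for some $\theta\ge0$, and we put $\lambda:=\theta v_{\bar x}v_{\bar x}^\top$. In both cases $\operatorname{Tr}(\lambda\varrho)\ge0$.

The polynomial $f(\cdot,\bar u)+\operatorname{Tr}(\lambda G)-\bar\mu$ is convex, and it vanishes together with its gradient at $\bar x$. It is therefore nonnegative, and weak duality gives exactness. If $f(\cdot,\bar u)$ is SOS-convex, then so is this polynomial. An SOS-convex polynomial that vanishes with its gradient at a point is SOS [8, Lemma 8]. □

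The cone $S^2_+$ is linearly isomorphic to the second-order cone in $\mathbb R^3$. Closed convex cones of smaller dimension are polyhedral, so the next result shows that it is the smallest possible choice.

**Proposition 4.2** (Failure over polyhedral cones) *Let $C$ be a regular body with $W\ne\emptyset$. Let $K$ be polyhedral, and let $G$ be any polynomial mapping with $C=G^{-1}(-K)$. Then $\sup(\mathrm R_f)<\min(\mathrm P_f)$ for some affine objective $f=f_0$.*

*Proof* Let $a^1,\dots,a^r$ generate $K^\oplus$ and put $g_j:=\langle a^j,G\rangle$. Then $C=\{g_1\le0,\dots,g_r\le0\}$. Let $\mathcal J$ be the set of indices $j$ with $q\nmid g_j$, and fix $z\in W$.

The points $y\in\partial C$ with $\langle\nabla g(y),z-y\rangle>0$ form a nonempty open subset of $\partial C$. Choose such a point with $g_j(y)<0$ for all $j\in\mathcal J$. The function $f_0(x):=\langle\nabla g(y),y-x\rangle$ has minimum $0$ on $C$, and $f_0(z)<0$.

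Suppose that $f_0+\sum_j\lambda_jg_j\ge-\varepsilon$ on $\mathbb R^n$, with all $\lambda_j\ge0$. Evaluation at $y$ gives $\lambda_j=O(\varepsilon)$ for $j\in\mathcal J$. The other $g_j$ vanish at $z$, so evaluation at $z$ gives $f_0(z)\ge-O(\varepsilon)$. This is impossible for small $\varepsilon$. □

### 4.2 Applications to conic robust SOS-convex polynomial programs

**Corollary 4.3** (Exact SDP relaxations over $C_\delta$) *Let $\delta$ be small. Consider the problems of minimizing $\max_{u\in\mathcal U}f(x,u)$ over $C_\delta$, where $\mathcal U$ is a bounded spectrahedron and every $f(\cdot,u)$ is SOS-convex.*

*(i) There is one $S^p_+$-SOS-convex description, with $p=O(\log^2(1/\delta))$, that gives exact SDP relaxations for all these problems.*

*(ii) There is no $K$-convex polynomial description at all if $K$ is a product of second-order cones and semidefinite cones of order below $c(\log(1/\delta))^{1/2}$.*

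*(iii) There is one $\varrho$-$S^2_+$-SOS-convex description that gives exact SDP relaxations for all these problems. No polynomial description over a polyhedral cone makes $(\mathrm R_f)$ exact for all of them.*

*Proof* The mapping of Theorem 3.5 satisfies the Slater condition, so [4, Theorem 4.3] gives (i). Part (ii) is Theorem 3.2. Part (iii) follows from Theorem 4.1 and Proposition 4.2. □

Our last example shows that Theorem 4.1 also covers sets with no $K$-convex description of any finite width.

**Example 4.1** Let

$$P(t):=(t^2-1)(t-5)(t-7),\qquad q(x):=P(x_1)+x_2^2+x_2^4.$$

The curve $q=0$ is smooth and consists of two ovals, lying over $[-1,1]$ and $[5,7]$. Let $C$ be the region bounded by the first.

We have $P''\ge8$ on $(-\infty,1]$. Modifying $P$ on $(1,\infty)$ therefore gives a function $g$ as in Definition 2.1. A factorization of $q$ would consist of two quadratics with leading forms $x_1^2\pm\sqrt2x_1x_2+x_2^2$. The reflection $x_2\mapsto-x_2$ would interchange them, which would make $P$ a square. So $q$ is irreducible, $C$ is regular, and Theorem 4.1 applies.

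Let $\kappa_0$ be the largest slope of a line through the origin that meets the second oval. As $\kappa\downarrow\kappa_0$, the quartic $t\mapsto q(t,\kappa t)$ has a root that tends to a point of $[5,7]$. This root is not real, since the line of slope $\kappa$ misses that oval. By Proposition 2.2, $C$ has no $K$-convex polynomial description over any product of hyperbolicity cones.

## 5 Concluding remarks

For the bodies $C_\delta$, the smallest width of a $K$-convex polynomial description lies between two fixed powers of $\log(1/\delta)$, although the dimension and the degree of the boundary never change. Passing from SOS-convex to convex mappings, from semidefinite to hyperbolicity cones, or to higher degree does not remove this growth. Passing to $\varrho$-$K$-convex mappings does.

Three questions remain open. We have not determined the exponent in (2), which lies between $1/2$ and $2$ if it exists. Our constructions give no upper bound on $\deg G$, so Theorems 3.5 and 4.1 control the size of the multiplier but not that of the SOS constraint. Finally, the lower bound uses a non-hyperbolic quartic cone in $\mathbb R^3$, and we do not know whether the width can be unbounded for planar bodies of fixed boundary degree.
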